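# The Antenna Cost of Aggregate CSI for Accelerated Linear Fusion over MIMO Fading Channels at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication stage of distributed state estimation over multiple-input multiple-output (MIMO) fading channels when each sensor learns only the sum of its incoming channels. We ask how many receive antennas this aggregate channel state information (CSI) costs. We work in the limit of high signal-to-noise ratio (SNR). Protocols combine unbiased fusion signals using deterministic scalar weights common to all non-source nodes, with arbitrary memory and time variation. For state dimension $N$ and $N_r$ receive antennas, we first give a protocol that contracts the error in $O(\sqrt\kappa\,[1+(N/N_r)\ln^2(2\kappa)])$ cycles on every connected graph of bounded degree, where $\kappa$ is the condition number of the grounded Laplacian. We then determine the exact tradeoff on a ring of $M$ sensors with one source. Uniformly for $N/N_r\le M$, the optimal cycle count for a fixed mean-square attenuation is asymptotic to $1+2N\ln^2M/(\pi^2N_r)$ times its error-free value. On this ring, a bounded slowdown therefore takes order $N\ln^2M$ antennas. Chebyshev weights with matched fusion need at least order $NM^2$, whereas $2N$ suffice with per-link CSI.

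## 1. Introduction

A sensor that cannot observe a plant mode must obtain it from other sensors, often over many hops. The number of communication cycles needed per plant sample then limits the sampling rate. Over-the-air aggregation shortens each cycle by letting all neighbors transmit together. With a common pilot, however, the receiver learns only the sum of their channels.

For error-free links, Chebyshev iteration reduces the cycle count from order $\kappa$ to order $\sqrt\kappa$ (Golub and Varga, 1961; Scaman et al., 2017). When only a spectral interval is known, one stored vector already gives the best rate (Sarlette, 2014). Acceleration also survives slow changes of the graph (Dvinskikh et al., 2026). These results do not cover links that are redrawn independently in every cycle.

Acceleration under multiplicative noise has mainly been studied in stochastic optimization and randomized gossip (Jain et al., 2018; Even et al., 2021). For power-law spectra, Morwani et al. (2026) showed that two standard momentum methods need batch sizes polynomial in $\kappa$ to accelerate fully. The closest precedent for our design is Yarotsky (2025), who approached the accelerated exponent for suitable power-law spectra by using memory on many time scales. These works analyze particular families of recursions, and they do not give a converse for arbitrary time-varying weights on a fading network.

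Yu et al. (2026) combined Chebyshev weights with aggregate CSI in a distributed estimator. They proved a prescribed decay rate for the mean error, and mean-square stability for sufficiently large $N_r$. They obtained the prescribed mean-square error (MSE) rate in the limit where both the SNR and $N_r$ tend to infinity. Li et al. (2026) subsequently found the high-SNR MSE exponent of coded schemes over fixed, known channels. Neither paper determines how the receive array must grow with the network.

We address this question in the model of Yu et al. (2026). We take the high-SNR limit, which isolates the loss that transmit power cannot remove, and we use the protocol class of Definition 1. Our contributions are the following.

- **Acceleration with small arrays.** On every connected graph of bounded degree, a multiscale filter needs only $O(\sqrt\kappa)$ cycles once $N_r\ge N\ln^2(2\kappa)$. If neighborhoods grow at least as a power $D>1$ of their radius, $N_r\ge N$ suffices. The resulting estimator attains the prescribed MSE rate in the high-SNR limit for every finite $N_r$, with an explicit cycle bound.
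- **Exact tradeoff between antennas and cycles.** On a ring with one source and $N/N_r\le M$, aggregate CSI multiplies the optimal cycle count by $(1+o(1))[1+2N\ln^2M/(\pi^2N_r)]$. The converse allows any unbiased receiver, linear or not. It rests on a resolvent inequality for nilpotent matrices that appears to be new.
- **Instability of Chebyshev weights.** On the same ring, with a slow plant matrix $a\mathbf I_N$, the estimator of Yu et al. is mean-square unstable unless $N_r=\Omega(NM^2)$.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $r(\cdot)$ for the spectral radius. For a matrix, $\operatorname{Re}\mathbf F=(\mathbf F+\mathbf F^*)/2$ and $\operatorname{Im}\mathbf F=(\mathbf F-\mathbf F^*)/(2\mathrm i)$. For a power series $Y(w)=\sum_tY(t)w^t$, we set $\|Y\|^2=\sum_t|Y(t)|^2$. The vector $\mathbf e_t$ is a coordinate vector, and $x_+=\max(x,0)$. Constants $C$ may change between occurrences.

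## 2. System Model

In the estimator of Yu et al. (2026), each node predicts the next plant state and then takes part in $T$ communication cycles. Apart from Proposition 3(ii) and Corollary 1, we study one such communication stage, with the same sources for all $N$ coordinates.

### 2.1. Wireless Communication Model

The $M$ nodes form a connected undirected graph with neighbor sets $\mathcal N_i$ and degrees $d_i\le\Delta$. The sources form a nonempty proper subset $\mathcal S$. The grounded Laplacian $\mathbf L$ is the principal submatrix of the graph Laplacian on the other nodes. It has eigenvalues $\lambda_k\in(0,2\Delta]$, orthonormal eigenvectors $u_k$, and condition number $\kappa$. Since $\lambda_{\max}\ge1$, we have $\lambda_{\min}\ge1/\kappa$.

**Assumption 1 (Aggregate CSI at High SNR).** In cycle $t$, each node $j$ transmits $\mathbf z_j^t\in\mathbb R^N$, and node $i$ observes
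$$\mathbf H_i^t=\sum_{j\in\mathcal N_i}\mathbf H_{ij}^t,\qquad \mathbf r_i^t=\sum_{j\in\mathcal N_i}\mathbf H_{ij}^t\mathbf z_j^t.$$
All entries of the matrices $\mathbf H_{ij}^t\in\mathbb R^{N_r\times N}$ are independent $\mathcal N(0,1)$ variables.

This is the limit in which Yu et al. define their second-moment transition matrix $\boldsymbol\Xi_\infty(N_r)$. Throughout, we put
$$\sigma^2=N/N_r.$$

### 2.2. Fusion Protocols

**Definition 1 (Admissible Protocol).** Sources keep $\mathbf z_i^t=\mathbf z_i^0$. Every other node forms a square-integrable fusion signal $\mathbf s_i^t$ from its own current and past observations and private randomness. For every past and every choice of the vectors sent by its neighbors, this signal has mean $\sum_{j\in\mathcal N_i}(\mathbf z_j^t-\mathbf z_i^t)$. The node updates
$$\mathbf z_i^t=\mathbf z_i^0+\sum_{t'<t}K_{tt'}\,\mathbf s_i^{t'},\qquad 1\le t\le T,\tag{1}$$
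where the real weights $K_{tt'}$ are deterministic and independent of $i$. The output is $\mathbf z_i^T$.

The weights may depend on the whole graph, and on $N$ and $N_r$. The communication update of Yu et al. is admissible. It uses Chebyshev weights and the *matched rule*
$$\mathbf s_i^t=N_r^{-1}(\mathbf H_i^t)^\top(\mathbf r_i^t-\mathbf H_i^t\mathbf z_i^t).\tag{2}$$

Write $\boldsymbol\xi_i^t=\mathbf s_i^t-\sum_{j\in\mathcal N_i}(\mathbf z_j^t-\mathbf z_i^t)$. Given the past, these perturbations are centered and independent across nodes. They are therefore orthogonal in $L^2$ to one another and to the initial data.

**Proposition 1 (Variance of the Fusion Signal).** Condition on the past, and let $\bar{\mathbf z}$ be the average of the neighbors' data. Every admissible rule satisfies
$$\mathbb E\|\boldsymbol\xi_i\|^2\ge\sigma^2d_i\sum_{j\in\mathcal N_i}\|\mathbf z_j-\bar{\mathbf z}\|^2.\tag{3}$$
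The matched rule satisfies
$$\mathbb E\|\boldsymbol\xi_i\|^2=\sigma^2d_i\sum_{j\in\mathcal N_i}\|\mathbf z_j-\mathbf z_i\|^2+\frac1{N_r}\Big\|\sum_{j\in\mathcal N_i}(\mathbf z_j-\mathbf z_i)\Big\|^2.\tag{4}$$

*Proof.* See Appendix A.

**Remark 1 (Per-Link CSI).** Suppose node $i$ knew each $\mathbf H_{ij}^t$ and $N_r\ge d_iN$. The concatenated channel matrix would have full column rank almost surely, so zero forcing would recover every neighbor's data exactly. For such arrays, the loss (3) is due entirely to the common pilot.

### 2.3. Mean-Square Attenuation

Let the sources hold a common value $\mathbf x$. Define the errors $\boldsymbol\epsilon_i^t=\mathbf z_i^t-\mathbf x$ and the disagreement energy
$$\mathcal E(\boldsymbol\epsilon)=\sum_{\text{edges }\{i,j\}}\|\boldsymbol\epsilon_i-\boldsymbol\epsilon_j\|^2.$$
This is a squared norm, because the errors vanish on $\mathcal S$.

**Definition 2 (Optimal Cycle Count).** A protocol *attains* $\alpha\in(0,1)$ if $\mathbb E\,\mathcal E(\boldsymbol\epsilon^T)\le\alpha^2\mathcal E(\boldsymbol\epsilon^0)$ for all such initial data. The least $T$ for which an admissible protocol attains $\alpha$ is $T_\star(\alpha)$. The corresponding count with all $\boldsymbol\xi_i^t=\mathbf0$ is $T_0(\alpha)$.

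The mean error is $\psi_t(\mathbf L)\boldsymbol\epsilon^0$, where $\psi_t$ is a polynomial of degree at most $t$ with $\psi_t(0)=1$. By Jensen's inequality, attaining $\alpha$ requires $|\psi_T(\lambda_k)|\le\alpha$ for all $k$. In particular, $T_\star\ge T_0$.

The *ring* has nodes $0,\dots,M-1$ in cyclic order and $\mathcal S=\{0\}$. With $\vartheta_k=\pi k/M$, its modes are
$$\lambda_k=2-2\cos\vartheta_k,\qquad u_k(i)=\sqrt{2/M}\,\sin(i\vartheta_k),\qquad1\le k<M.$$
Let $c_\star(\alpha)$ be the infimum of those $c>0$ for which some real $p\in C^1[0,c]$ satisfies
$$\int_0^cp(x)\,dx=1,\qquad\sup_{k\in\mathbb Z,\,k\ge1}\Big|\int_0^cp(x)\cos(\pi kx)\,dx\Big|<\alpha.\tag{5}$$

**Proposition 2 (Error-Free Ring).** On the ring, $T_0(\alpha)/M\to c_\star(\alpha)$, and $\frac{1-\alpha}{1+\alpha}\le c_\star(\alpha)\le1$. Moreover, suppose real cosine polynomials $f_M$ of degree $m_M$ satisfy $f_M(0)\to1$ and $\max_{1\le k<M}|f_M(\vartheta_k)|\le\alpha+o(1)$. Then $\liminf m_M/M\ge c_\star(\alpha)$.

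*Proof.* See Appendix B.

## 3. Multiscale Fusion with Aggregate CSI

We first show why Chebyshev weights must be replaced, and then specify the new filter.

### 3.1. Limitation of Chebyshev Weights

**Proposition 3 (Array Size Required by Chebyshev Weights).** Use the matched rule and the Chebyshev weights of Yu et al. (2026) on the ring.

(i) For each $\alpha$ there is $c>0$ such that, for large $M$ and $N_r\le cNM^2$, no choice of $T$ attains $\alpha$.

(ii) Let the closed-loop plant matrix be $a\mathbf I_N$. Let node $0$ measure the whole state and the other nodes measure nothing. Fix the design parameters $0<d_-<d<a<1$ of their estimator. There is $c>0$ such that, for large $M$ and $N_r\le cNM^2$, we have $r(\boldsymbol\Xi_\infty(N_r))>1$ for every $T$ permitted by their Theorem 1.

*Proof.* See Appendix C.

### 3.2. Information Fusion and Communication

We replace the unit delay in a second-order recursion by a spread of delays. Choose $\eta>\lambda_{\max}/4$ and $\tau>1$. For $0\le m\le m_*$, choose scales $\theta_m\ge1$ and weights $c_m>0$. With $w$ denoting the unit delay and $q=2(1-w)/(1+w)$, set
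$$V(w)=\frac{1-q/2}{1+(\tau-\frac12)q}\prod_{m=0}^{m_*}\frac{1+\tau\theta_mq}{1+\tau(\theta_m+c_m)q},\qquad K(w)=\frac{V(w)}{\eta\,[1-V(w)]^2}.\tag{6}$$
Since $V(0)=0$, the filter $K$ is strictly causal. Its order is at most $2(m_*+2)$.

Banks of geometrically spaced first-order sections are classical in seismic attenuation models (Liu et al., 1976) and fractional control (Oustaloup et al., 2000). Yarotsky (2025) used such a bank against sampling noise.

> **Algorithm 1 (Multiscale Fusion at a Non-Source Node).** Fix output weights $p_0,\dots,p_{T-1}$ with sum one.
> 1. For $0\le t<T$, transmit $\mathbf z_i^t=\mathbf z_i^0+\sum_{t'<t}K(t-t')\mathbf s_i^{t'}$ and form $\mathbf s_i^t$ by (2).
> 2. Output $\mathbf z_i^T=\sum_{t<T}p_t\mathbf z_i^t$.

This protocol is admissible. We use the abbreviations
$$b=\sum_mc_m,\qquad\bar\tau=\tau(1+b),\qquad\Theta=\sum_mc_m\theta_m,\qquad\|p\|_{\rm v}=\sum_{t<T}|p_t-p_{t+1}|,$$
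with $p_T=0$. To each eigenvalue $\lambda$ we attach the angle $\phi\in(0,\pi)$ given by $\lambda=4\eta\sin^2(\phi/2)$. In Propositions 4–6, constants depend only on $\Delta$ and on positive lower bounds for $\tau-1$, $1/b$ and $1-\lambda_{\max}/(4\eta)$.

## 4. Mean-Error Convergence Analysis

The mean error under Algorithm 1 is a wave driven by a renewal clock. Averaging it over time produces the attenuation.

**Proposition 4 (Renewal Representation).** The function $V$ generates a probability law on the positive integers. For independent $X_1,X_2,\dots$ with this law,
$$\mathbb EX_1=\bar\tau,\qquad\mathbb EX_1^2\le2\bar\tau^2(1+\Theta).\tag{7}$$
Let $n(t)=\max\{j\ge0:X_1+\dots+X_j\le t\}$. For every eigenvalue $\lambda$ and $t<T$,
$$\psi_t(\lambda)=\frac{\mathbb E\cos((n(t)+\frac12)\phi)}{\cos(\phi/2)},\qquad|\psi_T(\lambda)|\le C\|p\|_{\rm v}\,\bar\tau\,(\phi^{-1}+\Theta).\tag{8}$$

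*Proof.* See Appendix D.

## 5. MSE Performance Analysis

We now restore the fading perturbations. We bound their amplification, choose the filter for general graphs, and then determine the optimum on the ring.

### 5.1. Amplification of Fading Perturbations

A perturbation enters mode $\lambda$ through the filter
$$Y_\lambda=\frac K{1+\lambda K}=\frac V{\eta(1-2V\cos\phi+V^2)}.$$
The damping supplied at normalized frequency $x>0$ is measured by
$$\chi(x)=\sum_m\int_{\theta_m}^{\theta_m+c_m}\frac{\theta x}{1+\theta^2x^2}\,d\theta.$$
Let $\bar\chi=\sup_x\chi(x)$, and let $\chi_\phi$ be the minimum of $\chi$ on $[\phi/(2+2b),\,6\phi]$.

**Proposition 5 (Modal Noise Gain).** If $\bar\chi\le1/2$, then
$$\lambda\|Y_\lambda\|^2\le\frac{1+C\sqrt{\phi+\bar\chi}}{4\eta\tau\chi_\phi\,\phi}.\tag{9}$$

*Proof.* See Appendix E.

By (4), disagreement creates perturbations, which create further disagreement. The gain of this loop is bounded by
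$$g=2\Delta\sigma^2\max_i\sum_ku_k(i)^2\Big(1+\frac{\lambda_k}{2\Delta}\Big)\lambda_k\|Y_{\lambda_k}\|^2.\tag{10}$$

**Proposition 6 (Mean-Square Attenuation).** If $g<1$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(\boldsymbol\epsilon^T)\le\Big[\max_k\psi_T(\lambda_k)^2+\frac{C\sigma^2T\|p\|_{\rm v}^2}{1-g}\max_i(\mathbf L^{-1})_{ii}\Big]\mathcal E(\boldsymbol\epsilon^0).\tag{11}$$

*Proof.* See Appendix F.

### 5.2. Weight Design and Prescribed MSE Rate

**Theorem 1 (Acceleration on General Graphs).** Under Assumption 1, repetitions of Algorithm 1 attain any $\alpha\in(0,1)$ within
$$T\le C\sqrt\kappa\,\Big[1+\frac N{N_r}\ln^2(2\kappa)\Big]\ln\frac2\alpha\tag{12}$$
cycles. Each node stores at most $C\ln(2\kappa)$ vectors, and $C$ depends only on $\Delta$.

Suppose in addition that, for some $D>1$ and $c_0>0$, every ball of real radius $r<\operatorname{dist}(i,\mathcal S)$ about a non-source node $i$ contains at least $c_0r^D$ nodes. Then (12) holds without the factor $\ln^2(2\kappa)$, with $C$ also depending on $D$ and $c_0$.

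*Proof.* See Appendix G.

Square grids satisfy the growth condition with $D=2$. Theorem 1 also extends to the full sensing model, in which different Jordan coordinates have different sources.

**Corollary 1 (Prescribed MSE Rate with a Finite Array).** Adopt the plant, Assumptions 1–5 and local predictors of Yu et al. (2026) for a prescribed $d\in(0,1)$, in the high-SNR limit. Let $\kappa$ be the largest condition number among their grounded Laplacians, and let $\kappa_{\rm J}$ be the condition number of their Jordan basis. Apply repetitions of Algorithm 1 to the network-assisted coordinates, and take the output as the posterior estimate. For every $N_r\ge1$, there is a design with
$$T\le C\sqrt\kappa\,[1+\kappa_{\rm J}^2(N/N_r)\ln^2(2\kappa)]\ln(6/d),$$
where $C$ depends only on $\Delta$, whose homogeneous second-moment transition has spectral radius below $d^2$. The MSE $\mathcal M(k)$ at plant sample $k$ then has a finite limit $\mathcal M_\star$, and
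$$\limsup_{k\to\infty}|\mathcal M(k)-\mathcal M_\star|^{1/(2k)}<d.$$

*Proof.* See Appendix G.

### 5.3. Receive-Array Size and the Optimal Cycle Count

On the ring, no admissible protocol avoids the squared logarithm in (12), and its coefficient can be determined.

**Theorem 2 (Exact Cost of Aggregate CSI).** Fix $\alpha\in(0,1)$ and consider the ring under Assumption 1. As $M\to\infty$, uniformly over $N$ and $N_r$ with $N/N_r\le M$,
$$T_\star(\alpha)=(1+o(1))\,\zeta\,T_0(\alpha),\qquad\zeta=1+\frac{2N\ln^2M}{\pi^2N_r}.\tag{13}$$
Algorithm 1 achieves this asymptotic count.

*Proof.* See Appendix I.

A fixed slowdown $\zeta>1$ thus corresponds to $N_r\sim2N\ln^2M/[\pi^2(\zeta-1)]$ antennas. Since Algorithm 1 uses (2), no unbiased receiver improves on the matched rule at leading order.

The two logarithms have separate origins in our design. The spectrum spans order $\ln M$ octaves, which contribute equally to (10), so each octave needs damping proportional to $\sigma^2\ln M$. Damping an octave adds a proportional delay, and the delays of all octaves add.

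Frequency responses are unavailable for time-varying weights, so the converse uses the following inequality instead. Its use of traces and determinants follows the classical theory of Volterra operators (Gohberg and Krein, 1970).

**Proposition 7 (Resolvent of a Nilpotent Matrix).** For each $\delta>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $\ell=\ln(1/\varepsilon)$, $u\in[0,1]$ and $|z|=e^\varepsilon$. Every nilpotent $n\times n$ matrix $\mathbf V$, with $G=\sum_{j\ge1}\|\mathbf V^j\|_{\rm F}^2$, satisfies
$$\|(\mathbf I-z\mathbf V)^{-1}\|\le\frac{\sqrt{1+G}}{\varepsilon^2}\exp\Big\{(1+\delta)\varepsilon\Big[(1-u)^2n+\frac{u^2\pi^2G}{\ell^2}\Big]\Big\}.\tag{14}$$

*Proof.* See Appendix H.

## 6. Conclusion

This paper quantified the cost of aggregate CSI at high SNR for unbiased fusion with common scalar weights. Order $N\ln^2(2\kappa)$ receive antennas preserve square-root acceleration on every connected graph of bounded degree. This order is necessary on the ring, where (13) gives the tradeoff to leading order. The converse does not cover node-dependent weights, matrix weights or coded transmission. We also have not quantified the SNR needed to approach the limit.

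## Appendix A. Proof of Proposition 1

Decompose $\mathbf r_i=\mathbf H_i\bar{\mathbf z}+\sum_j\mathbf H_{ij}(\mathbf z_j-\bar{\mathbf z})$. The last sum is jointly Gaussian and uncorrelated with $\mathbf H_i$, hence independent of it. Its covariance is $v\mathbf I$, where $v=\sum_j\|\mathbf z_j-\bar{\mathbf z}\|^2$. We may assume $v>0$.

A common shift of the neighbors' data changes only $\bar{\mathbf z}$. This is a regular Gaussian regression model with Fisher information $\mathbb E[\mathbf H_i^\top\mathbf H_i]/v=(d_iN_r/v)\mathbf I_N$. The vector $\mathbf s_i+d_i\mathbf z_i$ is unbiased for $d_i\bar{\mathbf z}$. By the Cramér–Rao inequality, its covariance is at least $(d_iv/N_r)\mathbf I_N$. Taking the trace gives (3).

The matched signal averages $N_r$ independent copies of $\mathbf hy$. Here $\mathbf h=\sum_j\mathbf h_j$ and $y=\sum_j\mathbf h_j^\top(\mathbf z_j-\mathbf z_i)$, with independent standard Gaussian vectors $\mathbf h_j$. The Gaussian fourth-moment formula gives
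$$\operatorname{Cov}(\mathbf hy)=d_i\mathbb E[y^2]\,\mathbf I_N+\mathbb E[\mathbf hy]\,\mathbb E[\mathbf hy]^\top,$$
which yields (4). ∎

## Appendix B. Proof of Proposition 2

The function $p\equiv1$ on $[0,1]$ shows that $c_\star\le1$. Suppose (5) holds with $c<1$. Consider the 2-periodic tent function of height one, center $1$ and half-width $1-c$. It vanishes on $[0,c]$ and equals $\sum_{k\ge0}(-1)^kh_k\cos(\pi kx)$, where $h_k\ge0$, $\sum_kh_k=1$ and $h_0=(1-c)/2$. Integrating it against $p$ gives $h_0\le\alpha(1-h_0)$. Hence $c\ge(1-\alpha)/(1+\alpha)$.

For the last assertion, normalize so that $f_M(0)=1$, and write $f_M(\vartheta)(1+\cos\vartheta)/2=\sum_{|j|\le m_M+1}a_je^{\mathrm ij\vartheta}$. Let $\varrho$ be a smooth even probability density supported in $[-\delta,\delta]$. Put $p(x)=2\sum_ja_j\varrho(x-j/M)$ and $c=(m_M+1)/M+\delta$. Then
$$\int_0^cp(x)\cos(\pi kx)\,dx=f_M(\vartheta_k)\,\frac{1+\cos\vartheta_k}2\,\hat\varrho(\pi k).$$
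If $2M$ does not divide $k$, the modulus is at most $(\alpha+o(1))\sup_{k\ge1}|\hat\varrho(\pi k)|$, and this supremum is below one. Over the positive multiples of $2M$, it tends to zero uniformly. So (5) holds for large $M$. Letting $\delta\to0$ proves the assertion, and also $\liminf T_0/M\ge c_\star$.

Conversely, given (5), let $f(\vartheta)$ be $\sum_{0\le j\le cM}p(j/M)\cos(j\vartheta)$ normalized to $f(0)=1$. Summation by parts gives $f(\vartheta_k)=O(1/k)$ uniformly for $1\le k<M$. For fixed $k$, $f(\vartheta_k)$ converges to the integral in (5). Hence $\max_k|f(\vartheta_k)|<\alpha$ for large $M$.

As a polynomial in $\lambda=2-2\cos\vartheta$, $f$ is an affine combination of the powers $(1-\lambda)^t$ with $t\le cM$. It is therefore realized by combining the iterates of $\mathbf z^{t+1}=\mathbf z^t+\mathbf s^t$. Thus $T_0\le cM$ for large $M$. ∎

## Appendix C. Proof of Proposition 3

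On the ring, the Chebyshev update is
$$\mathbf z^{t+1}=\omega_t(\mathbf z^t+\tfrac12\mathbf s^t)+(1-\omega_t)\mathbf z^{t-1}.$$
Here $\omega_0=1$ and $\omega_t=2\cosh\varphi\cosh(t\varphi)/\cosh((t+1)\varphi)$ for $t\ge1$, where $\cosh\varphi=1/\cos(\pi/M)$. Thus $\varphi\sim\pi/M$.

Let $\hat{\boldsymbol\epsilon}^t$ and $\hat{\boldsymbol\xi}^t$ be the components along $u=u_{M-1}$. By (4) and two applications of the Cauchy–Schwarz inequality, the conditional variance of $\hat{\boldsymbol\xi}^t$ is at least
$$\sigma^2\sum_iu(i)^2\|(\mathbf L\boldsymbol\epsilon^t)_i\|^2\ge\sigma^2\lambda_{\max}^2\|\hat{\boldsymbol\epsilon}^t\|^2/M.$$

Set $\mathbf y_t=(-1)^t\cosh(t\varphi)\hat{\boldsymbol\epsilon}^t$. The update becomes $\mathbf y_1=\mathbf y_0+\mathbf n_0$ and $\mathbf y_{t+1}=2\mathbf y_t-\mathbf y_{t-1}+\mathbf n_t$. Each $\mathbf n_t$ is $\hat{\boldsymbol\xi}^t$ times a scalar of modulus at least $\frac12\cosh(t\varphi)$. Since $\lambda_{\max}\ge2$, the hypothesis $N_r\le cNM^2$ gives $\mathbb E\|\mathbf n_t\|^2\ge v\,\mathbb E\|\mathbf y_t\|^2$ with $v=1/(cM^3)$. For large $M$, $v\le1$. By orthogonality,
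$$\mathbb E\|\mathbf y_t\|^2\ge\|\mathbf y_0\|^2+v\sum_{t'<t}(t-t')^2\,\mathbb E\|\mathbf y_{t'}\|^2.$$

We use $j^2\ge\binom{j+1}2$, whose generating function is $w/(1-w)^3$, and iterate. For every $1\le j\le T$, this gives
$$\mathbb E\|\mathbf y_T-\mathbf y_0\|^2\ge v^j\binom{T+2j}{3j}\|\mathbf y_0\|^2\ge\Big(\frac{v^{1/3}T}{3j}\Big)^{3j}\|\mathbf y_0\|^2.$$
In both parts, the requirement on the mean error forces $1/\cosh(T\varphi)$ below a fixed number less than one. Hence $T\ge c'M$ for a fixed $c'>0$. For small $c$ we may take $j=\lfloor v^{1/3}T/(3e)\rfloor\ge1$. The variance of $\hat{\boldsymbol\epsilon}^T$ is then at least $A\|\hat{\boldsymbol\epsilon}^0\|^2$, where
$$A=\exp\{T(v^{1/3}/e-2\varphi)-3\}.$$
Choosing $c$ small makes $A$ as large as we wish, uniformly over $T\ge c'M$. This proves (i).

For (ii), start the homogeneous system with zero source error, which then stays zero. Prediction multiplies the other errors by $a$. The posterior error is $(1+d_-^2/a^2)\boldsymbol\epsilon^T$ plus terms fixed before communication. Hence the second moment along $u$ grows by a factor of at least $a^2A$ per plant sample. Take $A>a^{-2}$. ∎

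## Appendix D. Proof of Proposition 4

The first factor of $V$ equals $(w/\tau)/(1-(1-1/\tau)w)$, which generates a geometric law on the positive integers. Each other factor is a convex combination of $1$ and
$$\frac1{1+\theta'q}=\frac{1+w}{(2\theta'+1)-(2\theta'-1)w},\qquad\theta'=\tau(\theta_m+c_m)>1.$$
This series has nonnegative coefficients with sum one. Expanding $\ln V(e^{-y})$ at $y=0$, where $q=y+O(y^3)$, gives the mean $\bar\tau$ and the variance $\tau^2-\tau+\tau^2\sum_m(2c_m\theta_m+c_m^2)$. This proves (7).

The mean responses of the transmitted data have generating function
$$\frac1{(1-w)(1+\lambda K)}=\frac{1-V}{1-w}\sum_{j\ge0}\frac{\cos((j+\frac12)\phi)}{\cos(\phi/2)}V^j.$$
Since $V^j(1-V)/(1-w)$ generates the probabilities $\Pr\{n(t)=j\}$, the identity in (8) follows.

Next, the sum $\sum_{t'\le t}\cos((n(t')+\frac12)\phi)$ differs from $\sum_{j\le n(t)}X_{j+1}\cos((j+\frac12)\phi)$ by at most the overshoot $X_1+\dots+X_{n(t)+1}-t$. Lorden's (1970) inequality bounds the mean overshoot by $\mathbb EX_1^2/\mathbb EX_1$. The event $\{j\le n(t)\}$ is independent of $X_{j+1}$, so the second sum has mean
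$$\bar\tau\,\mathbb E\sum_{j\le n(t)}\cos((j+\tfrac12)\phi)=\bar\tau\,\frac{\mathbb E\sin((n(t)+1)\phi)}{2\sin(\phi/2)}.$$
Thus every partial sum of $\psi_0,\psi_1,\dots,\psi_{T-1}$ has modulus at most $C\bar\tau(\phi^{-1}+\Theta)$. Summation by parts in $\psi_T=\sum_{t<T}p_t\psi_t$ completes the proof. ∎

## Appendix E. Proof of Proposition 5

For $0<\omega<\pi$, put $w=e^{-\mathrm i\omega}$ and $x=2\tau\tan(\omega/2)$. Then $\tau q=\mathrm ix$ and $d\omega\le dx/\tau$. Write $V=e^{-a-\mathrm i\beta}$ with $\beta$ continuous and $\beta(0)=0$. Parseval's identity gives
$$\lambda\|Y_\lambda\|^2\le\frac{\phi^2}{\pi\eta}\int_0^\pi\frac{d\omega}{P_+P_-},\qquad P_\pm=4\sinh^2\frac a2+4\sin^2\frac{\beta\pm\phi}2.\tag{15}$$

Let $x_0=1/(2+b)$. For $x\ge x_0$, the first factor of $V$ keeps $|V|$ bounded away from one. That factor has squared norm $1/(2\tau-1)$, and the others have modulus at most one. Since $1/(P_+P_-)\le|V|^2/(1-|V|)^4$, this range contributes at most $C/(\eta\tau)$ to (15).

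Now let $x\le x_0$. The first factor has phase lag $\beta_0=\arctan\frac x{2\tau}+\arctan((1-\frac1{2\tau})x)$, so $\beta_0\le x$ and $\beta_0'\ge1-x^2$. Factor $m$ adds
$$\int_{\theta_m}^{\theta_m+c_m}\frac{\theta x^2+\mathrm ix}{1+\theta^2x^2}\,d\theta$$
to $a+\mathrm i\beta$. Differentiating and using $2y^2/(1+y^2)^2\le y/(1+y^2)$, we obtain
$$a\ge x\chi(x),\qquad0\le\beta\le(1+b)x\le1,\qquad\beta'\ge\max\{1,\beta/x\}-x^2-\bar\chi\ge\tfrac14.\tag{16}$$
In particular, $P_+\ge\phi^2/C$ and $P_-\ge a^2+(\beta-\phi)^2/C$.

Put $v=\min\{\frac12,\sqrt{\phi+\bar\chi}\}$, and change variables from $x$ to $\beta$. The set where $|\beta-\phi|\ge v\phi$ contributes at most $C/(\eta\tau v\phi)$. This term and the earlier one are both at most $Cv/(\eta\tau\chi_\phi\phi)$.

By (16), the remaining interval lies in $[\phi/(2+2b),6\phi]$. There $a\ge\chi_\phi\phi/C$, so it contributes at most $C/(\eta\tau\chi_\phi\phi)$. This proves (9) unless $v$ is smaller than a fixed constant.

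For small $v$, let $x_1$ be the left end of that interval. On the interval, (16) gives $\beta'\ge(1-Cv)\beta/x$. Integrating this inequality shows that $x\le(1+Cv)x_1$ there. Consequently,
$$\beta'\ge(1-Cv)\frac\phi{x_1},\qquad P_+\ge(1-Cv)4\phi^2,\qquad P_-\ge\chi_\phi^2x_1^2+(1-Cv)(\beta-\phi)^2.$$
Its contribution to (15) is therefore at most
$$(1+Cv)\,\frac{\phi^2}{\pi\eta\tau}\cdot\frac1{4\phi^2}\cdot\frac{x_1}\phi\cdot\frac\pi{\chi_\phi x_1}=\frac{1+Cv}{4\eta\tau\chi_\phi\phi}.\qquad∎$$

## Appendix F. Proof of Proposition 6

Let $Q(\boldsymbol\epsilon)=\mathcal E(\boldsymbol\epsilon)+\|\mathbf L\boldsymbol\epsilon\|^2/(2\Delta)$, so that $Q\le2\mathcal E$. By (4),
$$\sum_i\mathbb E\|\boldsymbol\xi_i^t\|^2\le2\Delta\sigma^2\,\mathbb EQ(\boldsymbol\epsilon^t).\tag{17}$$
Expand $\boldsymbol\epsilon^t$ into its mean and its orthogonal responses to the perturbations. By (8), $|\psi_t|\le C$ for $t<T$. Hence $S=\sum_{t<T}\mathbb EQ(\boldsymbol\epsilon^t)$ satisfies $S\le CT\mathcal E(\boldsymbol\epsilon^0)+gS$. The total variance of all perturbations is therefore at most $C\sigma^2T\mathcal E(\boldsymbol\epsilon^0)/(1-g)$.

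The partial sums of $Y_\lambda$ equal $(1-\psi_t(\lambda))/\lambda$. By summation by parts, each perturbation reaches mode $\lambda$ of the output with a coefficient of modulus at most $C\|p\|_{\rm v}/\lambda$. A perturbation of unit variance at node $i$ thus adds at most $C\|p\|_{\rm v}^2\sum_ku_k(i)^2/\lambda_k$ to the output energy. The last sum is $(\mathbf L^{-1})_{ii}$. Adding the energy of the mean gives (11). ∎

## Appendix G. Proofs of Theorem 1 and Corollary 1

Every connected graph satisfies the growth condition with $D=c_0=1$, so we treat all $D\ge1$ together.

We first bound $\nu=\nu_i(\lambda)=\sum_{\lambda_k\le\lambda}u_k(i)^2$ by a standard volume argument (compare Barlow et al., 2001). Suppose $\nu>0$, and let $f=\nu^{-1/2}\sum_{\lambda_k\le\lambda}u_k(i)u_k$, extended by zero on $\mathcal S$. Then $\|f\|=1$, $f(i)=\sqrt\nu$ and $\mathcal E(f)\le\lambda$. Along a shortest path, $|f(j)-f(i)|^2\le\lambda\operatorname{dist}(i,j)$. So $f\ge\sqrt\nu/2$ on the ball of radius $\nu/(4\lambda)$, which therefore contains no source. It follows that $1\ge(\nu/4)\,c_0\,(\nu/4\lambda)^D$. Hence
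$$\nu_i(\lambda)\le C\lambda^{D/(D+1)},\qquad(\mathbf L^{-1})_{ii}=\int_{1/\kappa}^\infty\frac{\nu_i(\lambda)}{\lambda^2}\,d\lambda\le8\sqrt\kappa,\tag{18}$$
where the second bound uses the case $D=c_0=1$.

Put $\varpi=(D-1)/(D+1)$ and choose
$$\eta=\Delta,\quad\theta_m=2^m,\quad m_*=\lceil\log_2\sqrt{\Delta\kappa}\rceil+1,\quad c_m=\frac{2^{-m\varpi/2}}\Lambda,\quad\Lambda=\sum_{m=0}^{m_*}2^{-m\varpi/2}.$$
Then $b=1$, $\bar\chi\le1/2$ and $\Theta\le C\sqrt\kappa$. Every modal angle lies in a band $(2^{-m},2^{1-m}]$ with $0\le m\le m_*$. In that band $\chi_\phi\ge c_m/C$, and by (18) the squares $u_k(i)^2$ sum to at most $C2^{-m(1+\varpi)}$. For $\tau\ge2$, (9) gives
$$g\le\frac{C\sigma^2}\tau\sum_m\frac{2^{-m\varpi}}{c_m}=\frac{C\sigma^2\Lambda^2}\tau.$$

Take $\tau=2+2C\sigma^2\Lambda^2$, so that $g\le1/2$, and take $p_t=1/T$. By (8) and (18), the bracket in (11) is at most $C\tau^2\kappa/T^2+C\sigma^2\sqrt\kappa/T$. It is below $1/4$ for some $T\le C\tau\sqrt\kappa$. Repeating the algorithm $\lceil\log_2(1/\alpha)\rceil$ times attains $\alpha$. Finally, $\Lambda\le C\ln(2\kappa)$ for $D=1$, and $\Lambda\le C$ for $D>1$. This proves Theorem 1.

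For Corollary 1, measure the energy in Jordan coordinates. First suppose that all locally retained errors vanish. Each coordinate of the error then vanishes on its own source set. Appendix F couples the coordinates only through (17). By (4), that bound remains true with $\sigma^2$ replaced by $2\kappa_{\rm J}^2\sigma^2$. The preceding design therefore attains $\alpha=d/3$ within the stated number of cycles.

By the separation identities of Yu et al., prediction preserves this subspace of errors. It acts there as the Jordan matrix, whose norm is at most two. So one plant sample contracts the root-mean energy on this subspace by $2d/3$.

In the homogeneous system, the retained errors evolve autonomously with spectral radius below $d$, by the choice of local gains. They drive the other errors through random matrices with finite second moments. Minkowski's inequality then gives root-mean-square decay at a rate below $d$ for the whole system. Its second-moment transition therefore has spectral radius below $d^2$.

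The process disturbance adds the same vector to all prior errors, and (2) depends only on differences. It thus adds a constant forcing to the second-moment recursion. The deviation from the fixed point follows the homogeneous recursion, which proves the MSE rate. ∎

## Appendix H. Proof of Proposition 7

By rotating $\mathbf V$, assume $z=e^\varepsilon$. All $o(1)$ terms below refer to $\varepsilon\to0$ and are uniform in $n$, $\mathbf V$ and $u$.

We use the following consequence of the unitary dilation theorem (Sz.-Nagy and Foiaş, 1970). If $\|\mathbf W\|\le1$ and $f$ is analytic near the closed unit disc, then $\|f(\mathbf W)\|\le\sup|f|$ and $\|\operatorname{Im}f(\mathbf W)\|\le\sup|\operatorname{Im}f|$, with suprema over the unit circle.

*Reduction to a contraction.* Let $\mathbf X=\sum_{j\ge0}(\mathbf V^j)^*\mathbf V^j$ and $\mathbf W=\mathbf X^{1/2}\mathbf V\mathbf X^{-1/2}$. Then
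$$\mathbf I-\mathbf W^*\mathbf W=\mathbf X^{-1},\qquad\operatorname{tr}(\mathbf X-\mathbf I)=G,\qquad\mathbf I\preceq\mathbf X\preceq(1+G)\mathbf I.$$
The singular values $s_i$ of $\mathbf W$ therefore satisfy $\sum_is_i^2/(1-s_i^2)=G$. Hölder's inequality for Schatten norms gives $\|\mathbf W^m\|_{\rm F}^2\le\sum_is_i^{2m}\le G/m$.

*A function with a small negative real part.* Set $r=e^{-\varepsilon/\ell}$, $m=\lceil\ell^3\rceil$ and
$$h(w)=1-u-\frac u\ell\ln(1-(rw)^m),\qquad f(w)=h(w)^2\,\frac{1+rw}{1-rw}.$$
Put $\mathbf F=f(\mathbf W)$ and $\mathbf J=\operatorname{Im}h(\mathbf W)$. Then $\|\mathbf J\|\le\pi u/(2\ell)$. The power series of the logarithm and the bound $-\ln(1-r^m)\le2\ell$ give $\|\mathbf J\|_{\rm F}^2\le4u^2G/\ell^3$.

Let $\mathbf B=(\mathbf I-r\mathbf W)(\mathbf I+r\mathbf W)^{-1}$ and $\mathbf A=\operatorname{Re}\mathbf B$. Then $\mathbf A\succ0$, and
$$\mathbf A^{-1}=(\mathbf I+r\mathbf W)(\mathbf I-r^2\mathbf W^*\mathbf W)^{-1}(\mathbf I+r\mathbf W)^*.$$
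The middle factor is bounded above by $\mathbf X$ and by $(1-r^2)^{-1}\mathbf I$. Hence $\mathbf P=\mathbf J\mathbf A^{-1}\mathbf J\succeq0$ satisfies
$$\operatorname{tr}\mathbf P\le4\|\mathbf J\|^2G+4\|\mathbf J\|_{\rm F}^2\le(1+o(1))\frac{\pi^2u^2G}{\ell^2},\qquad\|\mathbf P\|\le\frac C{\varepsilon\ell}.\tag{19}$$

For any vector $\mathbf a$, put $\mathbf v=\mathbf B^{-1}h(\mathbf W)\mathbf a$. Since $\mathbf F\mathbf a=h(\mathbf W)\mathbf v$ and $h(\mathbf W)=h(\mathbf W)^*+2\mathrm i\mathbf J$, completing the square gives
$$\operatorname{Re}(\mathbf a^*\mathbf F\mathbf a)=\mathbf v^*\mathbf A\mathbf v+2\operatorname{Re}(\mathrm i\,\mathbf a^*\mathbf J\mathbf v)\ge-\mathbf a^*\mathbf P\mathbf a.$$
Thus $\operatorname{Re}\mathbf F\succeq-\mathbf P$.

*The determinant bound.* We have $h(1/z)=1+o(1)$, so $y=1/f(1/z)=(1+o(1))\varepsilon/2$. By (19), $\operatorname{Re}(\mathbf I+y\mathbf F)\succeq(1-o(1))\mathbf I$. Hence $\mathbf R=(\mathbf I+y\mathbf F)^{-1}$ has norm at most $1+o(1)$. For $\boldsymbol\Phi=(\mathbf I-y\mathbf F)\mathbf R$,
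$$\boldsymbol\Phi^*\boldsymbol\Phi=\mathbf I-4y\mathbf R^*(\operatorname{Re}\mathbf F)\mathbf R\preceq\mathbf I+4y\mathbf R^*\mathbf P\mathbf R.$$
The product of the $n-1$ largest singular values of $\boldsymbol\Phi$ is therefore at most $\exp(2y\|\mathbf R\|^2\operatorname{tr}\mathbf P)$.

Because $\mathbf W$ is nilpotent, every eigenvalue of $\mathbf F$ equals $(1-u)^2$. So $\det\boldsymbol\Phi=\exp\{-(1+o(1))\varepsilon(1-u)^2n\}$. Dividing the product by this determinant gives
$$\|\boldsymbol\Phi^{-1}\|\le\exp\{(1+o(1))\varepsilon[(1-u)^2n+\pi^2u^2G/\ell^2]\}.$$

Finally, $f_1(w)=(1-yf(w))/(1-zw)$ has a removable singularity at $1/z$. On the unit circle, $|h|\le3$ and $|1-zw|\ge\varepsilon$, so $|f_1|\le C\ell/\varepsilon$. Since $(\mathbf I-z\mathbf W)^{-1}=f_1(\mathbf W)\mathbf R\boldsymbol\Phi^{-1}$, undoing the similarity proves (14). ∎

## Appendix I. Proof of Theorem 2

By Proposition 2, it suffices to prove $T_\star/(\zeta M)\to c_\star=c_\star(\alpha)$ along every sequence with $M\to\infty$ and $\sigma^2\le M$.

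### I.1. Achievability

Fix $c$ and $p$ satisfying (5), and fix $\delta\in(0,1)$. Constants in this subsection may depend on these choices. Take
$$\eta=(1+\delta)^2,\qquad\tau=1+\delta\zeta,\qquad b=(\zeta-1+\delta)/\tau,$$
$$\theta_m=e^{m\delta/2},\qquad m_*=\lceil2\delta^{-1}\ln M\rceil,\qquad c_m=b/(m_*+1).$$
Then $\delta/2\le b\le1/\delta$, $\zeta\le\bar\tau\le(1+2\delta)\zeta$ and $\Theta=O(M/\ln M)$. The angle $\phi_k$ is of order $k/M$, and $\phi_k\sim\vartheta_k/(1+\delta)$ when $k=o(M)$.

Since $c_m\to0$, uniformly in $x$,
$$\chi(x)=(1+o(1))\frac{b\delta}{2\ln M}\sum_{m=0}^{m_*}\frac1{2\cosh(m\delta/2+\ln x)}.$$
The function $1/(2\cosh)$ is unimodal, with integral $\pi/2$ and maximum $1/2$. The corresponding sum over all integers is thus within $1/2$ of $\pi/\delta$. It follows that $\bar\chi\le C/\ln M$ and that $\chi_{\phi_k}\ge1/(C\ln M)$ for all $k$. For $\ln M\le k\le M/\ln M$, the omitted tails of the sum vanish, so for large $M$,
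$$\chi_{\phi_k}\ge(1-\delta/2)\frac{\pi b}{2\ln M}.$$

Young's (1913) inequality states that $\sum_{k=1}^n\cos(ky)/k\ge-1$ for all $n$ and real $y$. It gives $\sum_kMu_k(i)^2/k\le\ln M+2$ at every node. The indices outside $[\ln M,M/\ln M]$ contribute only $O(\ln\ln M)$ to this sum. Inserting these bounds in (9) and (10), with $\Delta=2$, yields
$$g\le\frac{(1+o(1))\,2\sigma^2\ln^2M}{(1+\delta)(1-\delta/2)\pi^2\tau b}\le\frac{1+o(1)}{(1+\delta)(1-\delta/2)}.$$
Thus $g$ stays below a constant less than one.

Set $T=\lceil c(1+\delta)\bar\tau M\rceil$, and let $p_t$ be proportional to $p(ct/T)$. Then $\|p\|_{\rm v}=O(1/T)$. By (18), the second term in (11) is $O(\sigma^2M/T)=O(\ln^{-2}M)$. By (8), $|\psi_T(\lambda_k)|\le C(1/k+1/\ln M)$ for all $k$.

By (7), a sum of $O(M)$ variables $X_j/\bar\tau$ has variance $o(M^2)$. Chebyshev's inequality then shows that $(n(t)-t/\bar\tau)/M\to0$ in probability, uniformly in $t<T$. For fixed $k$, (8) gives $\psi_t(\lambda_k)=\cos(\pi kct/T)+o(1)$. So $\psi_T(\lambda_k)$ converges to the integral in (5).

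Together these estimates give $\limsup_M\max_k|\psi_T(\lambda_k)|<\alpha$. By (11), the protocol attains $\alpha$ for large $M$. Letting $\delta\to0$ and $c\to c_\star$ proves the upper bound.

### I.2. The One-Hop Matrix of a Protocol

If $\sigma^2<1/M$, then $\zeta\to1$ and the bound $T_\star\ge T_0$ suffices. So assume $1/M\le\sigma^2\le M$. Suppose, for a contradiction, that admissible protocols attain $\alpha$ with $T\le c\zeta M$ along a subsequence, where $c<c_\star$.

Fix $\delta\in(0,1/10]$ with $(1+3\delta)c+4\delta<c_\star$, and define
$$R=\lfloor\delta^2M\rfloor,\qquad\gamma=\frac{1+\delta}{2\sigma^2},\qquad m=\Big\lceil(1+3\delta)\frac{T+1}\zeta+\delta M\Big\rceil.$$
For large $M$,
$$m+1\le(c_\star-2\delta)M\le(1-2\delta)M.\tag{20}$$
We call a quantity *negligible* if it is at most $M^Ce^{-c'\ln^2M}$, with $C,c'>0$ depending only on $\delta$. We will show that $\psi_T$ is negligibly far from a polynomial of degree $m$.

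Let $\mathbf K$ be the strictly lower triangular matrix of the weights in (1), indexed by $0,\dots,T$. The equation $v=x(1-v)^2$ has a unique power-series solution with $v(0)=0$. Put $\mathbf V=v(\mathbf K)$. This matrix is strictly lower triangular, and $\mathbf K=\mathbf V(\mathbf I-\mathbf V)^{-2}$. For $\lambda=2-2\cos\vartheta$,
$$(\mathbf I+\lambda\mathbf K)^{-1}=\sum_{j\in\mathbb Z}e^{\mathrm ij\vartheta}\mathbf C_{|j|},\qquad\mathbf C_j=(\mathbf I-\mathbf V)(\mathbf I+\mathbf V)^{-1}\mathbf V^j.\tag{21}$$
The vector $\boldsymbol\psi(\vartheta)=(\psi_t(\lambda))_{t\le T}$ equals $(\mathbf I+\lambda\mathbf K)^{-1}\mathbf1$.

The coefficient of $\boldsymbol\xi_y^{t'}$ in $\boldsymbol\epsilon_x^t$ is the $(t,t')$ entry of
$$\mathbf G(x,y)=\sum_ku_k(x)u_k(y)(\mathbf I+\lambda_k\mathbf K)^{-1}\mathbf K=\mathbf V(\mathbf I-\mathbf V^2)^{-1}\sum_{n\in\mathbb Z}\big(\mathbf V^{|x-y+2nM|}-\mathbf V^{|x+y+2nM|}\big).$$
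Let $|x-M/2|\le\delta M/2+1$ and $1\le j\le R$. Then $\mathbf G(x+1,x\pm j)-\mathbf G(x-1,x\pm j)$ equals $\pm\mathbf V^j$ plus signed powers with exponents at least $(1-2\delta)M$. Each such exponent occurs at most four times. The $(t,t')$ entry of this difference therefore has modulus at least
$$a_j(t,t')=\Big(|(\mathbf V^j)_{tt'}|-4\sum_{n\ge(1-2\delta)M}|(\mathbf V^n)_{tt'}|\Big)_+.\tag{22}$$

### I.3. Normalization by the Local Disagreement

Give the non-source nodes initial errors equal to one fixed unit vector times independent uniform signs. Define
$$v_x^t=\mathbb E\|\boldsymbol\epsilon_{x+1}^t-\boldsymbol\epsilon_{x-1}^t\|^2,\qquad\Gamma_x^t=v_x^t+v_{x+1}^t.$$
By (3), $\mathbb E\|\boldsymbol\xi_x^t\|^2\ge\sigma^2v_x^t$. For $|x-M/2|<\delta M/2$, orthogonality and (22) give
$$\Gamma_x^t\ge\sigma^2\sum_{t'<t}\sum_{j=1}^R(\Gamma_{x+j}^{t'}+\Gamma_{x-j}^{t'})\,a_j(t,t')^2.\tag{23}$$
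Keeping instead only mode $k$ of the initial error gives
$$\Gamma_x^t\ge\frac8M\sin^2\vartheta_k\,(1-|\cos\vartheta_k|)\,\psi_t(\lambda_k)^2\ge\frac{\psi_t(\lambda_k)^2}{CM^5}.\tag{24}$$

These $\Gamma_x^t$ are positive, by induction on $t$. If row $t$ of $\mathbf K$ is zero, then $\Gamma_x^t=\Gamma_x^0>0$. Otherwise let $K_{tt'}$ be its last nonzero entry. The perturbations $\boldsymbol\xi_x^{t'}$ and $\boldsymbol\xi_{x+1}^{t'}$ then give $\Gamma_x^t\ge\sigma^2K_{tt'}^2\Gamma_x^{t'}>0$.

Let $h(x)=\cos(\pi(x-M/2)/(\delta M))$ for $|x-M/2|<\delta M/2$, and let $h(x)=0$ elsewhere. If $h(x)>0$ and $1\le j\le R$, then $h(x+j)+h(x-j)\ge2\cos(\pi\delta)h(x)$. Put
$$E_t=\min_{x:\,h(x)>0}\frac{\Gamma_x^t}{h(x)},\qquad\mathbf D=\operatorname{diag}(\sqrt{E_t}),\qquad\tilde{\mathbf V}=\mathbf D^{-1}\mathbf V\mathbf D.$$
Applying (23) at a minimizing $x$ gives, for every $t$,
$$\sum_{t'<t}\sum_{j=1}^R\frac{E_{t'}}{E_t}\,a_j(t,t')^2\le\frac1{2\sigma^2\cos(\pi\delta)}.\tag{25}$$

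### I.4. Decay of High Powers

**Claim.** Let $\mathbf U$ be a leading principal submatrix of $\tilde{\mathbf V}$. If $\sum_{j=1}^R\|\mathbf e_t^\top\mathbf U^j\|^2\le\gamma$ for each of its rows, then $\sum_{j\ge m}\|\mathbf U^j\|$ is negligible.

To prove the claim, apply Proposition 7 with $\varepsilon=\ln^2M/M$ and $u=1-1/\zeta$. Here $\ell\sim\ln M$ and $(1-u)^2+u^2/(\zeta-1)=1/\zeta$. Thus every nilpotent matrix $\mathbf Z$ of size $n\le T+1$ with $\sum_{j\ge1}\|\mathbf Z^j\|_{\rm F}^2\le\gamma n+1$ satisfies
$$\max_{|z|=e^\varepsilon}\|(\mathbf I-z\mathbf Z)^{-1}\|\le M^Ce^{(1+3\delta)\varepsilon n/\zeta}.\tag{26}$$
By Cauchy's estimate, $\|\mathbf Z^j\|$ is at most $e^{-\varepsilon j}$ times this bound.

Split the indices of $\mathbf U$ into $O(\delta^{-2})$ consecutive intervals of length at most $R\zeta/4$. Let $\mathbf U_I$ be one diagonal block, of size $n$. By triangularity, its powers are the corresponding blocks of the powers of $\mathbf U$. Define
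$$G(r)=\sum_{j\ge1}r^{2j}\|\mathbf U_I^j\|_{\rm F}^2,\qquad0\le r\le1.$$
The terms with $j\le R$ sum to at most $\gamma n$. Whenever $G(r)\le\gamma n+1$, (26) gives $\|(r\mathbf U_I)^j\|\le M^Ce^{-\varepsilon(j-R/2)}$. The terms with $j>R$ then have a negligible sum, so $G(r)\le\gamma n+1/2$. Since $G$ is continuous and $G(0)=0$, we conclude that $G(1)\le\gamma n+1/2$. Hence (26) holds for every diagonal block.

By block substitution, each block of $(\mathbf I-z\mathbf U)^{-1}$ is a sum of boundedly many products. Each product contains each diagonal resolvent at most once. It also contains boundedly many off-diagonal blocks of $z\mathbf U$, and $\|\mathbf U\|\le\sqrt{\gamma(T+1)}\le M^C$. Therefore
$$\|(\mathbf I-z\mathbf U)^{-1}\|\le M^Ce^{(1+3\delta)\varepsilon(T+1)/\zeta}\le M^Ce^{\varepsilon(m-\delta M)},\qquad|z|=e^\varepsilon.$$
Cauchy's estimate now proves the claim, because $\varepsilon\delta M=\delta\ln^2M$.

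We next show by induction that $b_t^2=\sum_{j=1}^R\|\mathbf e_t^\top\tilde{\mathbf V}^j\|^2$ is at most $\gamma$ for all $t$. Clearly $b_0=0$. Suppose the bound holds before time $t$, and let $\mathbf U$ be the submatrix on the indices $0,\dots,t-1$. The row $\mathbf e_t^\top\tilde{\mathbf V}$ is supported on these indices, so $\|\mathbf e_t^\top\tilde{\mathbf V}^n\|\le b_t\|\mathbf U^{n-1}\|$. From (22), (25) and the triangle inequality,
$$b_t\le(2\sigma^2\cos\pi\delta)^{-1/2}+4\sqrt R\,b_t\sum_{n\ge(1-2\delta)M}\|\mathbf U^{n-1}\|.$$
By (20) and the claim, the last sum is negligible, uniformly in $t$. Since $1/\cos(\pi\delta)<1+\delta$, we obtain $b_t^2\le\gamma$ for large $M$.

The claim therefore applies to $\tilde{\mathbf V}$ itself. Since $\mathbf C_j=\mathbf V^j+2\sum_{n>j}(-1)^{n-j}\mathbf V^n$ and $\mathbf V^{T+1}=\mathbf0$, it follows that
$$\sum_{j\ge m}\|\mathbf D^{-1}\mathbf C_j\mathbf D\|\quad\text{is negligible.}\tag{27}$$

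### I.5. Removal of the Normalization

By (24), $\|\mathbf D^{-1}\boldsymbol\psi(\vartheta_k)\|\le M^C$ for $1\le k<M$. By symmetry, the same holds for $M<k<2M$. Consider
$$\sum_{k=0}^{2M-1}(-1)^k(1+\cos\vartheta_k)\,\mathbf D^{-1}\boldsymbol\psi(\vartheta_k).$$
The term $k=0$ is $2\mathbf D^{-1}\mathbf1$, the term $k=M$ vanishes, and the others have total norm at most $M^C$. On the other hand, after inserting (21), only the indices $|j|\ge M-1$ survive the sum over $k$. By (27), the whole sum has norm $o(1)\|\mathbf D^{-1}\mathbf1\|$. Hence $\|\mathbf D^{-1}\mathbf1\|\le M^C$.

Because the protocol attains $\alpha$, we also have $E_T\le C\,\mathbb E\,\mathcal E(\boldsymbol\epsilon^T)\le CM$. The $j$th Fourier coefficient of $\psi_T(2-2\cos\vartheta)$ satisfies
$$|\mathbf e_T^\top\mathbf C_{|j|}\mathbf1|\le\sqrt{E_T}\,\|\mathbf D^{-1}\mathbf C_{|j|}\mathbf D\|\,\|\mathbf D^{-1}\mathbf1\|.$$
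By (27), truncation at degree $m$ changes this function by $o(1)$ uniformly in $\vartheta$. The truncation equals $1+o(1)$ at zero and has modulus at most $\alpha+o(1)$ at $\vartheta_1,\dots,\vartheta_{M-1}$. Proposition 2 gives $\liminf m/M\ge c_\star$, which contradicts (20). ∎
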